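# Sharp Rates for the Divergence of Model Capacity in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective model capacity for continual learning (CLEMC), introduced by Chakraborty and Raghavan, accumulates the smallest forgetting cost that a neural network can reach over $K$ tasks. Their main theorem states that it diverges under constant task change, assuming that the gradients of the loss stay away from zero at the optimal weights. We replace this assumption by a condition on the data alone and determine the rate. Suppose that each change of targets has an unpredictable part of size $c$ and a history-dependent part of size at most $\beta$. Under squared loss, every model of pseudo-dimension $d$ then has expected CLEMC at least of order $c^2K^2\min\{K/d,\,1+c^2/\beta^2\}$ once $K\gtrsim d\log(2+\beta/c)$. The rate and the onset are both optimal up to constants. For every Gaussian task stream, we also characterize the best attainable capacity by the covariance spectrum, and obtain a necessary and sufficient condition for divergence.

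## 1 Introduction

People keep old skills while acquiring new ones. A neural network (NN) trained on a stream of tasks tends to lose them, and continual learning (CL) seeks a balance between retaining and adapting. Better training can remove part of this loss. The rest remains under perfect replay and exact optimization, because one set of weights must represent every task.

Chakraborty and Raghavan [1] measure this remainder by CLEMC, denoted $\epsilon_k^*$ at task $k$ out of $K$. Larger values mean poorer representation. Their main result [1, Theorem 3] says that $\epsilon_k^*-\epsilon_K^*$ diverges when tasks keep changing, and its proof displays a bound that is quadratic in $K$ for fixed $k$. That theorem assumes a lower bound on the gradient of every task loss at the optimum, which already forces the model to fit every task poorly. It does not say whether change alone causes divergence, when divergence begins, or what a larger model buys.

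In this work we answer these questions, in two steps. First, we show that a model of dimension $d$, fitted to $k$ tasks in hindsight, does essentially no better than a forecaster who predicts order $k/d$ tasks ahead (Theorem 1). Second, we deduce our main result (Theorems 2 and 3). Under squared loss, the least possible expected value of $\epsilon_k^*-\epsilon_K^*$ is
$$\Theta\Big(c^2K(K-k)\,\min\Big\{\frac Kd,\;1+\frac{c^2}{\beta^2}\Big\}\Big)\qquad\text{for } K\gtrsim d\log(2+\beta/c).$$
For accumulating drift ($\beta=0$) and fixed $k$, this is the cubic rate $c^2K^3/d$. No gradient or smoothness assumption is made, and the tasks need not conflict with each other. Theorem 4 gives a law for each individual Gaussian stream. Three analytical case studies treat growing ReLU networks, classification, and drift in many directions.

## 2 Related Works

Much of CL theory bounds the forgetting of a particular algorithm, for instance in linear regression [8]. Bounds that apply to all algorithms fall into three groups. The first assumes that each task is hard. Raghavan and Balaprakash [3] assume a positive loss per task, [1] assumes positive gradients, and Hahn and Raghavan [2] build on [1] to argue that the architecture should change over time. The second group exploits conflict. Störk [4] derives a loss floor that vanishes when the input identifies the task, and Lanzillotta et al. [5] relate the bias of joint training to drift for quadratic tasks. The third counts the bits that a sequential learner must store [6, 7]. Our bounds allow identifiable tasks, unlimited memory and real weights of unlimited precision.

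Our tools have precedents outside CL. Maiorov and Ratsaby [9] combined truncation with pseudo-dimension to prove worst-case approximation lower bounds, and Siegel [10] obtained sharp rates for deep ReLU networks. Creutzig, Müller-Gronbach and Ritter [11] found the rate for approximating Brownian motion by free-knot splines, the continuous counterpart of our shallow-network example. Fitting simple classes to dependent data is studied in [12, 13]. We also borrow the splitting of time into residue classes [14], shifted grids [15], and reverse water-filling [16].

The difficulty specific to our setting is that drifting targets have a growing range, and covering this range loses a logarithmic factor. Lemma 2 avoids the loss by covering only a window that moves with the targets. To our knowledge, no matching upper and lower bounds for CLEMC were previously available.

## 3 Continual Learning Effective Model Capacity (CLEMC)

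Task $i$ is a dataset $T(i)=\{(x_i(z),y_i(z))\}_{z=1}^n$ with real targets. The size $n\ge1$ is arbitrary, and $\|v\|^2=\frac1n\sum_z v(z)^2$ for $v\in\mathbb R^n$. A model is a family $\{f_w:w\in\mathcal W\}$ of real functions. Its loss on task $i$ is
$$\mathcal L_w(T(i))=\frac1n\sum_z\Psi\big(|f_w(x_i(z))-y_i(z)|\big),$$
where $\Psi:[0,\infty)\to[0,\infty]$ is continuous and nondecreasing. This includes the squared, absolute, Huber and binary cross-entropy losses.

**Definition 1 (CLEMC [1]).** For $k\le K$, let
$$\epsilon_k=\inf_{w\in\mathcal W}\sum_{i=1}^k\mathcal L_w(T(i)),\qquad \epsilon_k^*=\sum_{i=k}^K\max_{j\le i}\epsilon_j .$$

As in the proofs of [1], the task weights $\gamma_i$ equal one. Weights $\gamma_i\ge\gamma$ multiply our lower bounds by $\gamma$. The definition in [1] also carries a minimum over datasets, whereas we evaluate on the data presented. For $n=1$ there is no choice of data to make. Since $\epsilon_k$ is an infimum over weights, a lower bound on it applies to every optimizer, replay scheme and regularizer.

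**Model size:** The *pseudo-dimension* of a model is the VC dimension of the sets $\{(x,t):f_w(x)\ge t\}$. It is at most $p$ for models that are affine in $p$ parameters. For ReLU networks with $p$ parameters and $L$ layers, it is $O(\min\{pL\log p,\,p^2\})$ [20]. Throughout, $d\ge1$ is an integer upper bound on it.

**The role of the gradient assumption:** Theorem 3 of [1] assumes lower bounds $\Phi_w$ and $\Phi_T$ on the gradients with respect to weights and data, and $\Phi_{dT}$ on the task change. Its proof arrives at $\epsilon_k^*-\epsilon_K^*\ge k(K-k)^2\Phi_T\Phi_{dT}$. The next example shows why a new argument is needed.

**Example 1.** Take squared loss, $n=1$ and $x_i=ci$.

*Predictable change is harmless.* If $y_i=ci$, the model $f_w(x)=wx$ has $\epsilon_k^*=0$.

*The displayed bound can fail.* Let $y_i=0$ and $f_w\equiv w\in[1,2]$. The assumptions hold with $\Phi_w=\Phi_T=2$ and $\Phi_{dT}=c$. Yet $\epsilon_k^*-\epsilon_K^*=(K-k)(K+k-1)/2$, which is below $2ck(K-k)^2$ for $k=K/2$ and large $K$. (A sign is lost in the last step of the proof of [1, Theorem 1].)

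The qualitative conclusion of [1] does survive, with the following sharp rate.

**Lemma 1.** *For any nonnegative loss, $\epsilon_k$ is nondecreasing and*
$$\epsilon_k^*-\epsilon_{k+1}^*=\epsilon_k. \tag{FD}$$
*Suppose that each $\epsilon_j$ is attained at some $w_j^*$. Suppose also that $T\mapsto\mathcal L_{w_j^*}(T)$ has a $\Lambda$-Lipschitz gradient on the Euclidean space of datasets, with norm at least $\Phi_T$ at $T(1),\dots,T(j)$. Then*
$$\epsilon_k^*-\epsilon_K^*\ge\frac{\Phi_T^2}{4\Lambda}(K-k)(K+k-1),$$
*and equality is possible.* **The proof is in Appendix B.**

Task change plays no part in this bound. To isolate its effect, we now describe the stream itself.

**Task streams:** The inputs are arbitrary and fixed in advance. Random inputs that are independent of the drift are covered by conditioning. The targets are $y_i=m_i+s_i$, where $m_i$ is any deterministic trend and $s_i$ is adapted to a filtration $(\mathcal F_i)$. For $i\le0$ we set $s_i=0$ and $\mathcal F_i=\mathcal F_0$.

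**Definition 2 (Drift).** Let $c>0$, $\beta\ge0$ and $\kappa\ge1$. A stream has *$(c,\beta,\kappa)$-drift* if $s_i-s_{i-1}=b_i+\xi_i$ with $b_i$ measurable with respect to $\mathcal F_{i-1}$ and, for all $i\ge1$ and all $z$,
$$|b_i(z)|\le\beta,\qquad E[\xi_i\mid\mathcal F_{i-1}]=0,\qquad E[\|\xi_i\|^2\mid\mathcal F_{i-1}]\ge c^2,\qquad E[\xi_i(z)^4\mid\mathcal F_{i-1}]\le\kappa c^4 .$$

No independence across tasks or samples is required, and $b_i$ may actively undo earlier changes. Some unpredictability is necessary in any theorem about all models, since a fixed stream with distinct inputs is fitted by a model containing one function.

## 4 Analysis

We first prove the general bounds and then evaluate them in three concrete settings.

### 4.1 Theoretical Analysis

We begin with a lower bound on the first difference. Let $\psi:[0,\infty)\to[0,1]$ be nondecreasing and $(1/\Delta)$-Lipschitz. The risk of the best forecast made $h$ tasks ahead is
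$$R_i(z)=\inf_{\alpha\in\mathbb Q}E\big[\psi(|\alpha-y_i(z)|)\mid\mathcal F_{i-h}\big].$$

**Theorem 1.** *Let $k=hN$ with positive integers $h,N$, and let $\eta,\delta\in(0,1)$. Assume that $E[\,|s_i(z)-s_{i-h}(z)|\mid\mathcal F_{i-h}]\le A\Delta$ for all $i\le k$ and all $z$. There is an absolute constant $C$ such that, if*
$$N\ge C\eta^{-2}\log^2(2/\eta)\,\big(d\log(2+A)+\log(1/\delta)\big),$$
*then any model of pseudo-dimension at most $d$ satisfies, with probability at least $1-\delta$,*
$$\inf_w\frac1{nk}\sum_{i\le k,\,z}\psi\big(|f_w(x_i(z))-y_i(z)|\big)\ \ge\ \frac1{nk}\sum_{i\le k,\,z}R_i(z)-\eta. \tag{LB}$$
**The proof is in Appendix C.**

If $\Psi\ge\psi$, the first difference is therefore at least $k$ times the right side of (LB). The hypothesis involves the increments of the stream and places no bound on its range.

**(I) Capacity diverges under small unpredictable changes:** Choosing the longest admissible horizon $h$ gives our main theorem. We read $c^2/\beta^2$ as $\infty$ when $\beta=0$.

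**Theorem 2.** *For every $\kappa$ there are $a,C>0$ with the following property. Let the stream have $(c,\beta,\kappa)$-drift and let the model have pseudo-dimension at most $d$. For $\delta\in(0,1)$, put*
$$D=d\log(2+\beta/c)+\log(1/\delta),\qquad H_k=\min\{k/D,\ 1+c^2/\beta^2\}.$$

*(i) If $k\ge CD$, then with probability at least $1-\delta$, every $w$ errs by at least $ac\sqrt{H_k}$ on at least a fraction $a$ of the first $nk$ samples. In particular, $\epsilon_k\ge ak\,\Psi(ac\sqrt{H_k})$.*

*(ii) If $K\ge CD$, then with probability at least $1-\delta$, for all $k<K$,*
$$\epsilon_k^*-\epsilon_K^*\ \ge\ a\,K(K-k)\,\Psi\big(ac\sqrt{H_K}\big).$$

*The same holds if each $f_w$ is only within $c/16$, on all inputs of the stream, of some member of a fixed class of pseudo-dimension at most $d$.* **The proof is in Appendix D.**

For squared loss and $\beta=0$, the bound has order $c^2K^2(K-k)/D$. This dominates the shape $k(K-k)^2$ sought in [1], and for fixed $k$ it is larger by a factor of order $K$.

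The last sentence of the theorem covers compact, Lipschitz-parametrized models of any architecture. Suppose that $\mathcal W\subset\mathbb R^p$ has radius $r_0$ and that $w\mapsto f_w(x)$ is $B$-Lipschitz on the inputs. A $c/(16B)$-net of $\mathcal W$ has at most $(1+32r_0B/c)^p$ points, so we may take $d=\lceil p\log_2(1+32r_0B/c)\rceil$.

The theorem also has a counting form. Fix any changes $v_i$ with $\|v_i\|\ge c$ and entries at most $\kappa^{1/4}c$ in absolute value. Then (ii) holds, with $\beta=0$, for all but a fraction $\delta$ of the $2^K$ streams $s_i=\sum_{j\le i}\pm v_j$.

**(II) The rate and the onset are optimal:**

**Theorem 3.** *Take squared loss and any $c>0$, $\beta\ge0$ and $d,K,n\ge1$. In each case below, there are a stream with $(c,\beta,1)$-drift and a model of pseudo-dimension at most $d$ with the stated property.*

*(i) For all $k<K$, $\;E[\epsilon_k^*-\epsilon_K^*]\le12\,c^2K(K-k)\min\{K/d,\,1+c^2/\beta^2\}$.*

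*(ii) If $K\le d\max\{1,\lfloor\log_2(1+\beta/c)\rfloor\}$, then $\epsilon_1^*=0$ always.*

**The proof is in Appendix E.**

Theorem 2 with $\delta=1/2$ matches both parts. Indeed, if $\beta\le c$ then $D\asymp d$, and if $\beta>c$ then both minima are of order one past the onset. This proves the formula in the Introduction. For small $\beta$, the growth is cubic until $K\asymp dc^2/\beta^2$ and quadratic afterwards.

**(III) For Gaussian streams the spectrum determines capacity:** We now drop Definition 2 and let the targets be jointly Gaussian with any covariance. This includes pure input shift with a Gaussian-process teacher. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of $(y_i(z)/\sqrt n)_{i\le k,\,z}$, padded with zeros.

**Theorem 4.** *Take squared loss, $\eta,\delta\in(0,1)$, and an integer $M\ge C\eta^{-2}(d\log(2/\eta)+\log(1/\delta))$, where $C$ is an absolute constant. Any model of pseudo-dimension at most $d$ satisfies, with probability at least $1-\delta$,*
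$$\epsilon_k\ge(1-\eta)\Big(M\lambda_M+\sum_{j>M}\lambda_j\Big).$$
*If the inputs are distinct, some affine model with $d$ parameters has $E\epsilon_k=\sum_{j>d}\lambda_j$. In that case, CLEMC diverges almost surely for every model of finite pseudo-dimension if and only if the rank of the covariance is unbounded in $k$.* **The proof is in Appendix F.**

Thus, on a Gaussian stream, no architecture of dimension $d$ does substantially better than the best affine model of dimension $O(d)$.

### 4.2 Case Studies

The following statements are proved in Appendix G. Constants may depend on $\kappa$.

**Case Study 1: Growing ReLU networks.** *Setup:* Take squared loss, $n=1$, $x_i=i$, $m_i=0$, and any $(c,0,\kappa)$-drift. Each task alone can be fitted exactly, and no two tasks conflict. Weights are unrestricted.

*Analysis:* One hidden layer with $u$ units gives $E\epsilon_k\asymp c^2k^2/u$ for $k\ge Cu$. Width $56$ and depth $L$ give $E\epsilon_k\asymp c^2k^2/L^2$ for $k\ge CL^2$. Keeping the average loss $E\epsilon_k/k$ bounded therefore takes $\Theta(k)$ parameters with one hidden layer, while $O(\sqrt k)$ suffice with depth. No ReLU network with $o(\sqrt k)$ parameters achieves it, even if its architecture is chosen after seeing the data. This quantifies the architecture growth advocated in [2].

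**Case Study 2: Classification.** *Setup:* Labels lie in $\{0,1\}$ and start from a fixed $y_0$. At each task, each label flips with conditional probability $\nu\in(0,1/2]$. The classifiers have VC dimension at most $d$.

*Analysis:* For $k\ge C_\eta(d+\log(1/\delta))/\nu$, with probability at least $1-\delta$, every classifier has average error at least $1/2-2\eta$ on the first $k$ tasks. The model thus falls to chance level. The time scale is sharp: for $n=1$, some such class fits the first $\lfloor d/(2\nu)\rfloor$ tasks exactly with probability at least $1/2$.

**Case Study 3: Drift in many directions.** *Setup:* Take squared loss, distinct inputs and $b_i=0$. The $\xi_i$ are independent centered Gaussians, isotropic in a fixed $r$-dimensional subspace, with $E\|\xi_i\|^2=c^2$.

*Analysis:* For $rk\ge Cd$, the best model of dimension $d$ has $E\epsilon_k\asymp c^2k^2\min\{1,r/d\}$. Enlarging the model gains only a constant factor until $d$ exceeds the number of directions of change.

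## 5 Discussion and Limitations

The size of a task change does not by itself determine its cost. A large predictable change can be free, while a small unpredictable one accumulates. Past the onset, and with $\beta=0$, holding the average loss fixed requires the dimension to grow in proportion to the number of tasks.

Theorem 2 exchanges the gradient hypotheses of [1] for a probabilistic one, and neither implies the other. Lemma 1 treats the original setting. Our results exclude inputs that reveal earlier targets, since a model could then track the drift by reading its input. The constants are not optimized, and we report no experiments. The upper bounds concern representation only. In particular, the deep networks of Case Study 1 use high-precision weights, and we do not claim that training finds them.

## 6 Conclusion

Small unpredictable task changes make the capacity of every model of finite pseudo-dimension diverge, with no assumption on gradients. We determined the optimal rate and onset in terms of the drift and the model size, and characterized divergence for Gaussian streams. Sharp constants, and streams whose inputs depend on past targets, remain open.

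## References

[1] S. Chakraborty, K. Raghavan. On understanding of the dynamics of model capacity in continual learning. arXiv:2508.08052, 2025.

[2] A. Hahn, K. Raghavan. The effect of architecture during continual learning. arXiv:2601.19766, 2026.

[3] K. Raghavan, P. Balaprakash. Formalizing the generalization-forgetting trade-off in continual learning. NeurIPS, 2021.

[4] J. Störk. Interference and retention in continual learning. arXiv:2607.09202, 2026.

[5] G. Lanzillotta, M. Samiei, D. Precup, R. Pascanu, C. Vernade. To retain or to adapt? Generalizing continual learning. arXiv:2607.05609, 2026.

[6] X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. FOCS, 2022.

[7] R. Cheng. Context channel capacity: an information-theoretic framework for understanding catastrophic forgetting. arXiv:2603.07415, 2026.

[8] I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.

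[9] V. Maiorov, J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. Constr. Approx., 1999.

[10] J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. JMLR, 2023.

[11] J. Creutzig, T. Müller-Gronbach, K. Ritter. Free-knot spline approximation of stochastic processes. J. Complexity, 2007.

[12] K. McGoff, A. Nobel. Empirical risk minimization and complexity of dynamical models. Ann. Statist., 2020.

[13] A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. Probab. Theory Relat. Fields, 2015.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[15] D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM, 1985.

[16] T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.

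[17] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.

[18] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.

[19] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[20] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

## Appendix A. Preliminaries

We view a subset of $\mathbb R^N$ as a class of functions on $\{1,\dots,N\}$. Pseudo-dimension does not increase when we evaluate a model on a list of inputs, or when we translate, positively rescale or clip each coordinate. In each case a threshold test on the new class is either constant or a threshold test on the old class. We use the following published results.

**(P1) Sauer–Shelah [17].** A family of VC dimension at most $d$ has at most $(eN/d)^d$ traces on $N\ge d$ points.

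**(P2) Haussler [18].** For any probability measure $Q$ and $\varepsilon\in(0,1]$, a $[0,1]$-valued class of pseudo-dimension at most $d$ has an $\varepsilon$-net in $L_1(Q)$ of size at most $e(d+1)(2e/\varepsilon)^d$.

**(P3) Azuma–Hoeffding [14].** If $X_1,\dots,X_N\in[0,1]$ are adapted to $(\mathcal G_j)$, then $\sum_j(E[X_j\mid\mathcal G_{j-1}]-X_j)\ge\varepsilon N$ has probability at most $e^{-2\varepsilon^2N}$.

**(P4) Gaussian concentration [19].** A $\sqrt\lambda$-Lipschitz function $F$ of a standard Gaussian vector satisfies $Ee^{t(F-EF)}\le e^{\lambda t^2/2}$ for all real $t$. In particular, $\operatorname{Var}F\le\lambda$.

**(P5) Siegel [10, Theorem 1].** For $F\in W^{1,2}[0,1]$, some ReLU network of width $56$ and depth $L$ approximates $F$ uniformly within $CL^{-2}(\|F\|_{L_2}+\|F'\|_{L_2})$, with $C$ absolute.

## Appendix B. First Difference

*Proof of Lemma 1.* Adding a nonnegative term cannot lower an infimum, so $\epsilon_k$ is nondecreasing. Hence $\epsilon_k^*=\sum_{i=k}^K\epsilon_i$, which gives (FD).

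A nonnegative function $F$ with $\Lambda$-Lipschitz gradient satisfies
$$0\le F\big(T-\nabla F(T)/\Lambda\big)\le F(T)-|\nabla F(T)|^2/(2\Lambda).$$
Thus $\epsilon_j\ge j\Phi_T^2/(2\Lambda)$, and we sum over $k\le j<K$. The second part of Example 1 has $\Lambda=\Phi_T=2$ and attains equality. ∎

## Appendix C. Lower Bound on the First Difference

We first prove a counting lemma. Fix an integer $q\ge1$ and $\zeta\in(0,1/2]$. Put $\sigma=2+\log_2(1/\zeta)$ and $t=\zeta/\sigma$. Call $v\in\mathbb Z^N$ *slow* if, with $v_0=0$,
$$\prod_{j=1}^N\big(1+|v_j-v_{j-1}|/q\big)\le e^{tN}.$$

**Lemma 2.** *Let $G\subset\mathbb R^N$ have pseudo-dimension at most $d\le N$. There is a set $\mathcal C\subset\mathbb Z^N$ with $|\mathcal C|\le q\,e^{2\zeta N}(eNq/d)^d$ and the following property. For every slow $v$ and every $g\in G$, some $\hat g\in\mathcal C$ satisfies $|\hat g_j-v_j|\le|\lfloor g_j\rfloor-v_j|$ for all $j$.*

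*Proof.* For $u\in\{0,\dots,q-1\}$ let $o_j=\lfloor(v_j+u)/q\rfloor$, so that $o_0=0$. The average of $o_j$ over $u$ is $v_j/q$. Since the floor is monotone, the average of $|o_j-o_{j-1}|$ is $|v_j-v_{j-1}|/q$. By concavity of the logarithm, every slow $v$ admits a $u$ with
$$\prod_j(1+|o_j-o_{j-1}|)\le e^{tN}. \tag{1}$$

Any integer sequence with $o_0=0$ satisfying (1) has $1\le e^{\sigma tN}\prod_j(1+|o_j-o_{j-1}|)^{-\sigma}$. Summing over all increments and using $\sigma\ge3$, the number of such sequences is at most
$$e^{\zeta N}\Big(1+2\sum_{l\ge2}l^{-\sigma}\Big)^N\le e^{\zeta N}(1+2^{2-\sigma})^N\le e^{2\zeta N}.$$

For each $u$ and each such sequence, define the windows $I_j=\{qo_j-u,\dots,qo_j-u+q-1\}$. For $g\in G$, let $\hat g_j$ be the point of $I_j$ nearest to $\lfloor g_j\rfloor$. The vector $\hat g$ is determined by the $Nq$ tests $g_j\ge l$ with $l\in I_j$. By (P1), it takes at most $(eNq/d)^d$ values. Let $\mathcal C$ collect these vectors over all pairs $(u,o)$.

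For the pair attached to a slow $v$ we have $v_j\in I_j$. Moving $\lfloor g_j\rfloor$ into $I_j$ therefore does not increase its distance from $v_j$. ∎

*Proof of Theorem 1.* Set $\theta=\eta\Delta/8$ and $\zeta=\eta^2/32$, let $t$ be as above, and take $q=\lceil2(8A/\eta+1)/t\rceil$. We have $1/t=O(\eta^{-2}\log(2/\eta))$ and $\log(2q/\zeta)=O(\log(2+A)+\log(2/\eta))$. For large $C$, the hypothesis on $N$ thus gives
$$N\ge4\zeta^{-1}d\log(2q/\zeta),\qquad N\ge2t^{-1}\log\big(4/(\eta\delta)\big). \tag{2}$$

Split the samples into $nh$ *strands*. Strand $(z,r)$, with $1\le r\le h$, consists of sample $z$ at the times $i_j=r+(j-1)h$ for $j=1,\dots,N$. Fix a strand and suppress $z$. Put $i_0=r-h\le0$ and
$$\mathcal G_j=\mathcal F_{i_j},\qquad v_j=\lfloor s_{i_j}/\theta\rfloor,\qquad G=\Big\{\big((f_w(x_{i_j})-m_{i_j})/\theta\big)_{j\le N}:w\in\mathcal W\Big\}.$$

*Step 1: the strand is slow.* We have $E[\,|v_j-v_{j-1}|\mid\mathcal G_{j-1}]\le8A/\eta+1\le qt/2$. By successive conditioning, the product defining slowness has mean at most $e^{tN/2}$. By Markov's inequality, $v$ is slow except with probability $e^{-tN/2}$.

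*Step 2: no element of $\mathcal C$ fits well.* The set $\mathcal C$ of Lemma 2 is deterministic. Using $\log(ex)\le x$ at $x=\zeta N/(2d)$, and then (2),
$$\log|\mathcal C|\le\log q+2\zeta N+\tfrac12\zeta N+d\log(2q/\zeta)\le3\zeta N.$$
For fixed $\hat g\in\mathcal C$, the variable $\psi(|\theta\hat g_j-s_{i_j}|)$ has conditional mean at least $R_{i_j}$ given $\mathcal G_{j-1}$. Apply (P3) with $\varepsilon=\eta/4$, so that $2\varepsilon^2=4\zeta$, and take a union bound. Except with probability $e^{-\zeta N}$,
$$\sum_j\psi(|\theta\hat g_j-s_{i_j}|)\ge\sum_jR_{i_j}-\eta N/4\qquad\text{for all }\hat g\in\mathcal C.$$

*Step 3: no weight vector fits well.* Suppose that both events hold. For $g\in G$, Lemma 2 supplies $\hat g\in\mathcal C$ with
$$|\hat g_j-s_{i_j}/\theta|\le|\lfloor g_j\rfloor-v_j|+1\le|g_j-s_{i_j}/\theta|+2 .$$
Since $\psi$ is nondecreasing and $2\theta/\Delta=\eta/4$, we obtain
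$$\inf_w\sum_j\psi\big(|f_w(x_{i_j})-y_{i_j}|\big)\ge\sum_jR_{i_j}-\eta N/2. \tag{3}$$

*Step 4: averaging over strands.* Each strand violates (3) with probability at most $2e^{-tN/2}$. By Markov's inequality and (2), the fraction of violating strands exceeds $\eta/2$ with probability at most $\delta$. Even a violating strand satisfies (3) with $N$ in place of $\eta N/2$, because $R_i\le1$. Summing over the strands gives (LB). ∎

## Appendix D. Divergence with Respect to Tasks

*Proof of Theorem 2.* *Step 1: parameters.* Put
$$\rho=2^{-10}\kappa^{-3/2},\qquad\eta=\rho/4,\qquad A=8\beta/c+2+8\kappa^{1/4}.$$
Since $2+A\le8\kappa^{1/4}(2+\beta/c)$, there is $C_0=C_0(\kappa)$ such that $N_0=\lceil C_0D\rceil\ge2$ meets the size condition of Theorem 1. For $k\ge N_0$, let
$$h=\min\Big\{\lfloor k/N_0\rfloor,\ \max\{1,\lfloor c^2/(16\beta^2)\rfloor\}\Big\},\qquad N=\lfloor k/h\rfloor,\qquad S=c\sqrt h .$$
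Then $N\ge N_0$, $hN\ge k/2$ and $(h-1)\beta\le S/4$. Moreover,
$$h\ge\min\{k/(2N_0),\ (1+c^2/\beta^2)/33\}. \tag{4}$$

Take $\Delta=S/8$ and $\psi(x)=\min\{1,(x/\Delta-1)_+\}$. This function vanishes up to $S/8$ and equals one from $S/4$ onwards. By Jensen's inequality, $E[\xi_i(z)^2\mid\mathcal F_{i-1}]\le\sqrt\kappa c^2$. Orthogonality of martingale differences then gives
$$E[\,|s_i(z)-s_{i-h}(z)|\mid\mathcal F_{i-h}]\le h\beta+\kappa^{1/4}S\le\beta+S/4+\kappa^{1/4}S\le A\Delta .$$
So Theorem 1 applies to the first $hN$ tasks.

*Step 2: moments.* Fix $i\ge h$, and write $E'$ and $P'$ for conditioning on $\mathcal F_{i-h}$. Let
$$W(z)=S^{-1}\sum_{j=i-h+1}^i\xi_j(z),\qquad V(z)=E'W(z)^2 .$$
Then $V(z)\le\sqrt\kappa$, and the average of $V(z)$ over $z$ is at least $1$. Hence $V(z)\ge1/2$ for at least a fraction $1/(2\sqrt\kappa)$ of the indices $z$.

Let $X$ be the sum of the first $l$ terms of $SW(z)$, and let $\xi$ be the next term. Since $E'X^3\xi=0$ and $4|X||\xi|^3\le2X^2\xi^2+2\xi^4$,
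$$E'(X+\xi)^4-E'X^4\le8E'X^2\xi^2+3E'\xi^4\le(8l+3)\kappa c^4 .$$
Summing over $0\le l<h$ gives $E'W(z)^4\le4\kappa$.

*Step 3: forecast risk.* For $\mathcal F_{i-h}$-measurable $\alpha$, the variable $U=(W(z)-\alpha)^2$ has $E'U=V(z)+\alpha^2$ and $E'U^2\le8(4\kappa+\alpha^4)$. When $V(z)\ge1/2$, the Paley–Zygmund inequality gives
$$P'\big(|W(z)-\alpha|\ge\tfrac12\big)\ge P'\big(U\ge\tfrac12E'U\big)\ge\frac{(E'U)^2}{4E'U^2}\ge\frac{1/4+\alpha^4}{32(4\kappa+\alpha^4)}\ge\frac1{512\kappa}.$$
Now write
$$y_i=(m_i+s_{i-h}+b_{i-h+1})+SW+\sum_{j=i-h+2}^ib_j .$$
The bracket is $\mathcal F_{i-h}$-measurable, and each entry of the last sum is at most $S/4$ in absolute value. So when $V(z)\ge1/2$, any forecast misses $y_i(z)$ by at least $S/4$ with conditional probability at least $1/(512\kappa)$. Therefore $\frac1n\sum_zR_i(z)\ge\rho$ for every $i\ge h$.

*Step 4: conclusion.* At least half of the indices $i\le hN$ satisfy $i\ge h$, so the right side of (LB) is at least $\rho/4$. With probability at least $1-\delta$, every $w$ thus errs by more than $S/8$ on at least $\rho nhN/4\ge\rho nk/8$ samples. A model within $c/16$ of the class errs by more than $S/16$ on as many samples. Together with (4), this proves (i).

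For (ii), apply (i) at $k_0=\lfloor K/2\rfloor\ge K/3$. At least half of the indices in $[k,K-1]$ are at least $k_0$. Lemma 1 then gives $\epsilon_k^*-\epsilon_K^*\ge\frac12(K-k)\epsilon_{k_0}$. Since $H_{k_0}\ge H_K/3$, adjusting $a$ and $C$ completes the proof. ∎

## Appendix E. Optimality

*Proof of Theorem 3.* All $n$ samples of a task are identical, with $x_i=i$ and $m_i=0$. The $\xi_i$ are independent and uniform on $\{-c,c\}$.

(i) Lemma 1 gives $\epsilon_k^*-\epsilon_K^*\le(K-k)\epsilon_K$. We give one construction for each term of the minimum, and use the one whose term is smaller.

For the first, take $b_i=0$ and cut the tasks into at most $d$ blocks of length at most $h=\lceil K/d\rceil$. The functions that are constant on each block form a linear space of dimension at most $d$. Predicting the first target of each block gives $E\epsilon_K\le c^2K(h-1)\le c^2K^2/d$.

For the second, let $\beta>0$, take $b_i=-\operatorname{sign}(s_{i-1})\min\{|s_{i-1}|,\beta\}$, and predict zero. If $\beta\ge c$, then $s_i=\xi_i$ and $Es_i^2=c^2$. Otherwise put $\theta=\beta/c^2$ and $u=\beta^2/c^2<1$. We have $\cosh(\theta c)\le e^{u/2}$, and $\cosh(x-u)\le e^{-u}\cosh x+\sinh u$ for $x\ge0$. Hence
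$$E\cosh(\theta s_i)=\cosh(\theta c)\,E\cosh\big((\theta|s_{i-1}|-u)_+\big)\le e^{-u/2}E\cosh(\theta s_{i-1})+e^{u/2}\sinh u .$$
The fixed point of this recursion is $e^u\sinh u/(e^{u/2}-1)\le7$. By induction, $1+\theta^2Es_i^2/2\le E\cosh(\theta s_i)\le7$, so $Es_i^2\le12c^4/\beta^2$. In both cases $E\epsilon_K\le12c^2K(1+c^2/\beta^2)$.

(ii) Let $l=\max\{1,\lfloor\log_2(1+\beta/c)\rfloor\}$. If $l=1$, the first construction has $h=1$ and fits exactly. Otherwise cut the tasks into at most $d$ blocks of length at most $l$. Take $b_i=-s_{i-1}$ at the first step of a block, and $b_i=s_{i-1}$ at its other steps. Each block then starts with $s_i=\xi_i$ and continues by $s_i=2s_{i-1}+\xi_i$. Thus $|s_i|\le(2^l-1)c\le\beta$, and the drift condition holds.

Let the model consist of all possible trajectories, so that $\epsilon_1^*=0$. When two trajectories first differ within a block, their gap is $2c$. A gap $x\ge2c$ is followed by a gap of at least $2x-2c\ge2c$, with the same sign. The restrictions to a block are therefore totally ordered, so no two points over one block can be shattered. The pseudo-dimension is at most $d$. ∎

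## Appendix F. Gaussian Streams

*Proof of Theorem 4.* Let $Y=(y_i(z)/\sqrt n)$, and let $G$ be the set of equally scaled prediction vectors. Then $\epsilon_k=\operatorname{dist}(Y,G)^2$ in the Euclidean norm $|\cdot|$. We may assume $\lambda:=\lambda_M>0$. Put
$$\varepsilon=\eta/10,\qquad V=\sum_j\min\{\lambda_j,\lambda\}=M\lambda+\sum_{j>M}\lambda_j\ \ge M\lambda .$$
In distribution, $Y=Y'+Z$ for independent Gaussians $Y'$ and $Z$, where $Z$ is centered and has the covariance of $Y$ with its eigenvalues capped at $\lambda$. Condition on $Y'$, and put $G'=G-Y'$ and $F=\operatorname{dist}(Z,G')$.

Let $\sigma_j^2=EZ_j^2$, so that $\sum_j\sigma_j^2=V$. Let $\Pi$ be the projection onto the box $\prod_j[-\sigma_j/\varepsilon,\sigma_j/\varepsilon]$. The inequality $(|x|-1/\varepsilon)_+\le\varepsilon x^2/4$ gives $E|Z-\Pi Z|^2\le3\varepsilon^2V/16\le\varepsilon^2V$.

On the coordinates with $\sigma_j>0$, consider the $[0,1]$-valued functions $\phi_g(j)=\frac12+\varepsilon(\Pi g)_j/(2\sigma_j)$ for $g\in G'$, and the measure $Q(j)=\sigma_j^2/V$. They satisfy
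$$|\Pi g-\Pi g'|^2\le4V\varepsilon^{-2}\|\phi_g-\phi_{g'}\|_{L_1(Q)} .$$
By (P2) at radius $\varepsilon^4/4$, the set $\Pi G'$ has an $\varepsilon\sqrt V$-net $\mathcal N$ with $\log|\mathcal N|=O(d\log(2/\eta))$. Since $\Pi$ is a contraction,
$$F\ge\min_{\hat g\in\mathcal N}|Z-\hat g|-\varepsilon\sqrt V-|Z-\Pi Z| .$$

Both $F$ and each $|Z-\hat g|$ are $\sqrt\lambda$-Lipschitz functions of a standard Gaussian vector. As $E|Z-\hat g|^2\ge V$, (P4) gives $E|Z-\hat g|\ge\sqrt{V-\lambda}$. The maximal inequality for sub-Gaussian variables then yields
$$E\min_{\hat g\in\mathcal N}|Z-\hat g|\ge\sqrt{V-\lambda}-\sqrt{2\lambda\log|\mathcal N|}\ge(1-2\varepsilon)\sqrt V ,$$
where the last step uses $\lambda\le V/M$ and the choice of $M$. Hence $EF\ge(1-4\varepsilon)\sqrt V$. By (P4) again, $F\ge(1-5\varepsilon)\sqrt V$ except with probability $e^{-\varepsilon^2M/2}\le\delta$. Squaring and averaging over $Y'$ proves the lower bound.

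If the inputs are distinct, any set of prediction vectors defines a model. The mean of $Y$ plus the span of its top $d$ eigenvectors gives $E\epsilon_k=\sum_{j>d}\lambda_j$.

Suppose that the rank is unbounded. For any $d$ and $\delta$, some $k$ has $\lambda_M>0$, so $\epsilon_k>0$ with probability at least $1-\delta$. On this event, $\epsilon_1^*\ge(K-k+1)\epsilon_k\to\infty$. Since $\delta$ is arbitrary, divergence is almost sure.

Suppose instead that the rank is at most $r$ for all $k$. The centered targets then span a space of random variables of dimension at most $r$. Expanding them in a basis shows that the whole stream lies almost surely in one affine model with $r$ parameters, whose CLEMC is zero. ∎

## Appendix G. Details for the Case Studies

**Case Study 1.** The lower bounds follow from Theorem 2(i) with $\delta=1/2$, once the dimensions are bounded.

A shallow network with $u$ units has at most $u+1$ affine pieces. These cut $N$ points, sorted by input, into consecutive groups in at most $\binom{N+u}{u}$ ways. Affine functions leave at most $(1+N_l)^2$ traces on a group of size $N_l$. By the AM–GM inequality, shattering requires $2^N\le(e(1+N/u))^{5u}$, so $d=O(u)$.

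A ReLU network with $p$ parameters has $d=O(p^2)$, which is $O(L^2)$ at width $56$. There are at most $2^{O(p^2)}$ architectures with at most $p$ parameters, so by (P1) their union also has dimension $O(p^2)$. For $p=o(\sqrt k)$ we conclude that $E\epsilon_k/k\gtrsim c^2k/p^2\to\infty$.

For the upper bounds, let $u\le k$ and $h=\lceil k/u\rceil$. Let $g$ interpolate $s$ linearly at $0,h,\dots,uh$. On $[0,uh]$, it is a shallow network with $u$ units. Each $s_i-g(i)$ is a combination of at most $h$ of the $\xi_j$, with fixed coefficients in $[-1,1]$. Hence $E(s_i-g(i))^2\le\sqrt\kappa c^2h$, and $E\epsilon_k\le2\sqrt\kappa c^2k^2/u$.

For the deep network, take $u=L^2$ and $F(x)=g(uhx)$. Since $F(0)=0$, we have $\|F\|_{L_2}\le\|F'\|_{L_2}$. Also
$$E\|F'\|_{L_2}^2=u\sum_{l=1}^uE(s_{lh}-s_{(l-1)h})^2\le\sqrt\kappa\,u^2c^2h .$$
By (P5), after rescaling its input, a network of depth $L$ approximates $g$ with expected squared uniform error $O(c^2h)$. So $E\epsilon_k=O(c^2k^2/L^2)$. ∎

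**Case Study 2.** Apply Theorem 1 with $m_i=y_0$, $\psi(x)=\min\{1,x\}$, $\Delta=A=1$, $h=\lceil\log(1/\eta)/(2\nu)\rceil$ and $N=\lfloor k/h\rfloor$. Choose $C_\eta$ so that $N$ meets the size condition and $N\ge2/\eta$.

For $i\ge h$, a label differs from its value $h$ tasks earlier with conditional probability $\frac12(1-(1-2\nu)^h)\in[\frac{1-\eta}2,\frac12]$. Since $\psi(|\alpha|)+\psi(|\alpha-1|)\ge1$, we get $R_i(z)\ge(1-\eta)/2$. Using $hN/k\ge1-1/N$, the average error is at least
$$\Big(1-\frac1N\Big)\Big[\Big(1-\frac1N\Big)\frac{1-\eta}2-\eta\Big]\ge\frac12-2\eta .$$

For sharpness, take $n=1$, $x_i=i$, and the class of label sequences that start from $y_0$ and flip at most $d$ times. On any $d+1$ points it misses the alternating pattern that begins with $1-y_0$, so its VC dimension is at most $d$. By Markov's inequality, it fits the first $\lfloor d/(2\nu)\rfloor$ tasks with probability at least $1/2$. ∎

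**Case Study 3.** The $k\times k$ matrix $(\min\{i,j\})$ has eigenvalues
$$\mu_l=\tfrac14\sin^{-2}\frac{(2l-1)\pi}{4k+2}\asymp k^2/l^2,\qquad l=1,\dots,k .$$
The covariance in Theorem 4 is its Kronecker product with the covariance of $\xi_1/\sqrt n$. The nonzero eigenvalues are therefore $c^2\mu_l/r$, each with multiplicity $r$.

Apply Theorem 4 with $\eta=\delta=1/2$ and $M=\max\{r,\lceil C'd\rceil\}\le rk$, where $C'$ is a large enough absolute constant. This gives $E\epsilon_k\gtrsim M\lambda_M\asymp c^2k^2r/M$. Conversely,
$$\sum_{j>d}\lambda_j\le c^2\sum_{l>\lfloor d/r\rfloor}\mu_l\lesssim\frac{c^2k^2}{1+\lfloor d/r\rfloor}.$$
Both bounds have order $c^2k^2\min\{1,r/d\}$. ∎
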